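# Synchrony and the Growth of Observer Order for Driftless Analytic Systems on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronous model lets an observer summarise an input of any length by one element of a Lie group. This paper bounds the cost of doing without such a model. We consider controllable, driftless, real-analytic systems on a compact $n$-manifold, with uniformly bounded piecewise constant inputs. The state is sampled with period $T$ and reported one period late. The order of an observer is the dimension of the continuous summary that it forms of the input during one period. Let $N(T)$ be the least order of a deterministic observer that converges for all initial states and inputs. If the system is a cascade of fundamental systems, then $N(T)$ is bounded. Otherwise
$$c\,(T/\log T)^2\le N(T)\le C\,T^{n+1}$$
for large $T$, and the lower bound persists when a fixed small error is tolerated. Both exponents are optimal: under a finite rank condition, which can be met in every dimension, $N(T)=T^{n+1+o(1)}$. We also treat sampled outputs without delay, for primitive systems that have fewer outputs than states and possess a uniformly observable input. Such a system has a finite-order observer that converges for all uniformly observable inputs if and only if it admits a synchronous lift.

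## 1 Introduction

Two systems with a common input are synchronous if some error between them stays constant. The notion was formalised for invariant observers in [16]. Van Goor and Mahony [23] proved that a controllable system admits a synchronous lift exactly when it is *fundamental*, meaning that it is generated by a Lie group action. The effect of any input on such a system is described by a single group element. This fact underlies predictors for delayed measurements [14] and the preintegration of inertial data [2]. The theorem of [23] says when one observer architecture is available. It leaves open whether other systems are harder to observe, or merely call for another architecture.

General nonlinear designs suggest that there is a real cost. Sampled-data observers typically need a short sampling period [13], and chains of predictors become longer as the delay increases [1, 9]. These are properties of particular constructions. Lie-algebraic obstructions are known for exact filters [12], where exactness supplies identities that can be differentiated. Asymptotic convergence supplies no such identities. Estimation entropy [17] does give lower bounds for convergent estimators, but it concerns bit rates rather than the number of observer states.

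This paper proves a gap in the growth of observer order for controllable, driftless, analytic systems on compact manifolds (Theorem 5.4). Suppose that the state is reported one sampling period $T$ late. If the system is built from layers that are each fundamental, then a fixed order suffices for all $T$. For every other system, the order must grow at least as fast as $(T/\log T)^2$, even to keep the asymptotic error below a fixed tolerance. If the accessibility algebra realises all 3-jets at a point, then the least order is $T^{n+1}$ up to logarithmic factors. Theorem 6.1 gives a related necessary condition for sampled outputs without delay. The lower bounds are worst-case statements about deterministic observers. They allow discontinuous updates and unlimited storage of past samples and summaries.

The bounded case follows by applying the usual group predictor layer by layer, and the main contribution is the lower bound. Decomposition into layers goes back to Guillemin [10] and, for control systems, to Krener [15]. We use Cartan's classification to find many states that can be steered independently in a short time. The estimate rests on comparing an integer determinant with an analytic one, a device familiar from number theory [4]. A covering theorem then shows that a continuous summary of low dimension must lose track of one of these states. Topological lower bounds of this kind are classical in approximation theory [7].

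Section 2 collects background, and Section 3 defines observers and their order. Section 4 introduces layers and fundamental cascades. Section 5 proves the growth theorem, Section 6 treats outputs without delay, and Section 7 gives three examples.

## 2 Preliminaries

### 2.1 Systems

Throughout, $\mathcal M$ is a compact connected real-analytic manifold of dimension $n\ge1$, without boundary and with a Riemannian metric. The system is
$$\dot\xi=f_v(\xi)=\sum_{i=1}^p v_if_i(\xi),\tag{1}$$
where the $f_i$ are analytic. It is assumed *controllable*: the accessibility algebra $\mathrm{Lie}(\operatorname{im}f)$ spans every tangent space. Inputs are piecewise constant, with finitely many switches on bounded intervals and no minimum dwell time. An input is *admissible* if $|v_i|\le1$ for all $i$. Positive constants $c$ and $C$ may change from line to line.

All vector fields on $\mathcal M$ are complete. By [23, Theorems 4.4, 4.6 and 5.2], the following are therefore equivalent: $\mathrm{Lie}(\operatorname{im}f)$ is finite-dimensional, $f$ is fundamental, and $f$ admits a synchronous lift.

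We lift the system and the metric to the universal cover $\tilde{\mathcal M}$. The transition maps of admissible inputs form a group $\mathcal G$ of diffeomorphisms of $\tilde{\mathcal M}$, all of which descend to $\mathcal M$. An element *takes time* $t$ if it is produced by an admissible input of duration $t$. A *smooth* or *continuous family* in $\mathcal G$ is one produced by inputs with fixed switching times, whose values depend smoothly or continuously on a parameter.

Let $\mathfrak g$ be the Lie algebra generated by all $g_*f_i$ with $g\in\mathcal G$. It is $\mathcal G$-invariant, and its elements are lifts of analytic fields on $\mathcal M$.

The orbit theorem [19, 22] applies to the action of $\mathcal G$ on tuples of points, frames, jets or tangent subspaces. It says that each orbit is a connected immersed submanifold. Its tangent spaces are spanned by the values of the fields $g_*f_i$, and equally by those of $\mathrm{Lie}(\operatorname{im}f)$ or of $\mathfrak g$. We use three consequences.

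- **(O1)** On any finite set, $\mathfrak g$, $\mathrm{Lie}(\operatorname{im}f)$ and $\operatorname{span}\{g_*f_i\}$ have the same jets of any given order.
- **(O2)** The 1-jet at a point of a flow map of $X\in\mathfrak g$ is the 1-jet of an element of $\mathcal G$.
- **(O3)** The group $\mathcal G$ is transitive. Near any point $o$ there is a smooth family $\theta_x\in\mathcal G$, analytic in $x$, with $\theta_x(o)=x$ and $\theta_o=\mathrm{id}$.

### 2.2 Invariant foliations

A $\mathcal G$-invariant distribution $E$ on $\tilde{\mathcal M}$ is an analytic subbundle by (O3), and brackets with $\mathfrak g$ preserve its sections. If it is involutive, we call it an *invariant foliation* and write $E_x$ for the leaf through $x$.

In a foliation chart, the transverse components of $X\in\mathfrak g$ are constant along plaques. Hence if $X$ is tangent to $E$ at $x$, it is tangent along all of $E_x$. More generally, writing $|\cdot|_E$ for the norm modulo $E$,
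$$|X(x')|_E\le C\,|X(x)|_E\qquad(X\in\mathfrak g,\ x'\in E_x).\tag{2}$$
To see this, fix finitely many fields in $\mathfrak g$ that span every tangent space of $\mathcal M$. Subtract from $X$ a combination of them, with coefficients of size $O(|X(x)|_E)$, that makes it tangent to $E$ at $x$.

**Lemma 2.1.** *Let $\mathfrak h\subset\mathfrak g$ be a subalgebra containing all fields of $\mathfrak g$ that vanish at $o$. Then $\mathfrak h(o)=D(o)$ for an invariant foliation $D$.*

*Proof.* The linearisations of the fields vanishing at $o$ preserve $\mathfrak h(o)$. The orbit of this subspace in the Grassmann bundle therefore has dimension $n$. By (O3) it is a connected covering of $\tilde{\mathcal M}$, so it is an invariant distribution $D$.

Given $X,Y\in\mathfrak h$, take local sections $X',Y'$ of $D$ with the same values at $o$. Expanding $[X-X',Y-Y'](o)=0$ gives $[X',Y'](o)\in D(o)$. By transitivity, $D$ is involutive. ∎

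### 2.3 Primitive Lie algebras

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. A *model algebra* $\mathfrak p$ consists of the $\mathbb K$-polynomial vector fields on $\mathbb K^d$ of one of four types. We regard it as a real Lie algebra and assign it an *index* $u\ge1$.

| Type | Dimension | Index $u$ |
|---|---|---|
| all fields | $d\ge1$ | $d$ |
| contact | $d\ge3$ odd | $d$ |
| divergence-free | $d\ge2$ | $d-1$ |
| Hamiltonian | $d\ge2$ even | $d/2$ |

Each coordinate has weight 1, except that the distinguished contact coordinate $z$ has weight 2. Let $\delta_r$ denote the corresponding dilation. The *degree* of $x^\alpha\partial_i$ is the weight of $x^\alpha$ minus that of $x_i$. This gives a grading $\mathfrak p=\bigoplus_j\mathfrak p_j$. The *leading term* of an analytic field is its nonzero homogeneous part of least degree.

We use the following consequence of Cartan's classification [6]. The real classification is proved in [18, 21], and the passage to formal coordinates is the realisation theorem of [11].

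**Theorem 2.2.** *Let $\mathfrak l$ be an infinite-dimensional Lie algebra of germs of analytic vector fields at $0\in\mathbb R^e$. Suppose that $\mathfrak l(0)=\mathbb R^e$ and that the fields vanishing at $0$ form a maximal subalgebra. Then, in suitable formal coordinates identifying $\mathbb R^e$ with some $\mathbb K^d$, the formal closure of $\mathfrak l$ contains a model algebra $\mathfrak p$.*

Truncating the coordinate change after its quadratic terms gives analytic *adapted coordinates*. The omitted terms have weight at least 3, so they affect neither leading terms nor 1-jets. In adapted coordinates, every nonzero homogeneous element of $\mathfrak p$ is the leading term of an element of $\mathfrak l$. Every 1-jet of $\mathfrak p$ at $0$ is also a 1-jet of $\mathfrak l$.

Model algebras have the following elementary properties.

- **(P1)** Each $\mathfrak p_j$ has a basis with integer coefficients in real coordinates.
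- **(P2)** For large $j$, $\mathfrak p_j=[\mathfrak p_1,\mathfrak p_{j-1}]+[\mathfrak p_2,\mathfrak p_{j-2}]$. Thus $\bigoplus_{j\ge1}\mathfrak p_j$ is finitely generated.
- **(P3)** Let $\varphi$ be a $\mathbb K$-polynomial with $\varphi(x)\ne0$, whose monomials have ordinary degrees between $a\ge2$ and $b$. Then $\bigoplus_{a\le j\le Cb}\mathfrak p_j$ contains fields that vanish on $\{\varphi=0\}$ and take any prescribed value at $x$.
- **(P4)** The space $\mathfrak p_0$ contains a real diagonal linear field $A$ that is positive on a coordinate subspace $U=\mathbb K^u$ and negative on the other coordinates.

Property (P2) is checked on monomials. For all fields, bracket with $x_i^2\partial_i$. In the Hamiltonian case use the Hamiltonians $x_i^2y_i$ and $x_iy_i^2$, and in the contact case add $z^2$. Divergence-free fields are sums of Hamiltonian fields in coordinate planes $(x_i,x_l)$. For these, use the planar cubic Hamiltonians together with $x_k(x_i\partial_i-x_l\partial_l)$ and $x_kx_i\partial_l$.

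For (P3), each type is generated from a free polynomial datum: a vector field, a contact Hamiltonian, a $(d-2)$-form or a Hamiltonian. The value of the field is a surjective linear function of the 1-jet of the datum. Take the datum to be $\varphi^2$ times an affine one.

For (P4), take the weighted Euler field in the first two cases, and $\operatorname{diag}(1,\dots,1,1-d)$ or $\operatorname{diag}(I,-I)$ in the others.

### 2.4 Three auxiliary lemmas

**Lemma 2.3.** *Let $I_1,\dots,I_{N+1}$ be $e$-dimensional cubes. Let $r:\prod_b I_b\to Z$ and $y_1,\dots,y_{N+1}:\prod_b I_b\to Y$ be continuous maps into metric spaces of covering dimension at most $N$ and $e-1$, respectively.*

1. *For some $b$, a fibre of $(r,y_b)$ projects onto one of the coordinate intervals of $I_b$.*
2. *For some $b$, a fibre of $r$ projects onto $I_b$. The same holds for closed balls in place of cubes.*

*Proof.* Suppose that (1) fails. Then every fibre of $(r,y_b)$ omits a value of each coordinate of $I_b$. By compactness, so does the preimage of every sufficiently small set.

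A compact metric space of dimension at most $N$ is covered by $N+1$ families of arbitrarily small open sets, with the sets in each family pairwise disjoint [20]. Apply this to the images of the maps, and let $Z_1,\dots,Z_{N+1}$ and $Y_1,\dots,Y_e$ be the unions of the families. The $(N+1)e$ open sets $r^{-1}Z_b\cap y_b^{-1}Y_a$ cover the product cube. No connected subset of the $(b,a)$-th set joins the two faces perpendicular to the $(b,a)$-th axis.

This contradicts the Hex theorem [8], by which an open cover of an $m$-cube by $m$ sets has, for some $i$, a connected subset of the $i$-th set joining the $i$-th pair of faces.

For (2), precompose with continuous surjections from $[0,1]$ onto the factors. Then apply (1) with $e=1$ and $Y$ a point. ∎

**Lemma 2.4.** *Let $F(z)=\sum_j c_jz^j$ be holomorphic near the disc $|z|\le R$. If $|F|\le K$ on the disc and $|F|\le\eta\le K$ on its real diameter, then $|c_j|\le(K\eta)^{1/2}(3/R)^j$.*

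*Proof.* In either half-disc, the diameter has harmonic measure at least $1/2$ at points with $|z|\le R/3$. The two-constants theorem gives $|F|\le(K\eta)^{1/2}$ there. Apply Cauchy's estimate. ∎

**Lemma 2.5.** *Let $B$ be a real square matrix of size $m=ek$, with its rows grouped into $k$ blocks of $e$. Suppose that the rows have length at most $K\ge2$ and that $|\det B|\ge K^{-m}$. Then some $k/2$ or more of the blocks form a matrix with a right inverse of norm at most $mK^{5e}$.*

*Proof.* While some row lies within $K^{-5e}$ of the span of the other remaining rows, delete its block. Each deletion multiplies the volume spanned by the rows by at least $K^{4e}$. That volume starts at $K^{-m}$ or more and never exceeds $K^m$, so there are at most $k/2$ deletions. At the end, the vectors of the dual basis have length at most $K^{5e}$. ∎

## 3 Observers of Finite Order

A lower bound should not depend on a choice of error function or correction term. We therefore restrict only how much an observer retains about the input between samples. Fix sampling times $t_j=jT$.

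**Definition 3.1 (Observer).** An *observer of order $N$* keeps a *transcript*, which is empty at $t_0$.

1. At $t_j$ it selects, as an arbitrary function of the transcript, a map $r_j$ from inputs on $[t_j,t_{j+1})$ into a metric space of covering dimension at most $N$. This map is continuous for the uniform norm.
2. At $t_{j+1}$, the *record* $r_j(v)$ and a measurement $y_{j+1}$ are appended to the transcript.
3. For $t\in[t_j,t_{j+1})$, the estimate $\hat\xi(t)\in\mathcal M$ is an arbitrary function of the transcript and the input on $[t_j,t)$.

This includes every hybrid observer whose state follows a smooth forward complete differential equation on an $N$-manifold between samples. Its record is its state just before the next update. Examples are the synchronous architecture of [23], extended Kalman filters and finite banks of them. The definition also includes smoothers that store $N$ preintegrated quantities for every period.

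In Sections 4 and 5, the measurement is the delayed state
$$y_{j+1}=\xi(t_j).\tag{3}$$
A lower bound for (3) also applies to any sensor that reports a function of these delayed samples.

**Definition 3.2 (Least order).** For $\varepsilon\ge0$, let $N_\varepsilon(T)$ be the least order of an observer with measurements (3) such that
$$\limsup_{t\to\infty}\operatorname{dist}(\hat\xi(t),\xi(t))\le\varepsilon$$
for every initial state and admissible input. Write $N(T)=N_0(T)$.

A *history* consists of an initial state in $\tilde{\mathcal M}$ and an input up to the present time. Histories are *indistinguishable* if they have the same transcript and the same input since the last sample. They then have the same estimate and the same map $r_j$.

## 4 Layers and Fundamental Cascades

A *layer* is a pair $E\subsetneq D$ of invariant foliations. Its *rank* is $e=\operatorname{rank}D-\operatorname{rank}E$.

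Fix a point $o$ and let $L=D_o$. Choose an analytic transversal to $E$ in $L$ through $o$, and a small open coordinate box $Q\ni o$ with compact closure in it. Let $\pi$ be the local projection of $L$ onto the transversal along the plaques of $E$.

The fields in $\mathfrak g_L=\{X\in\mathfrak g:X(o)\in D(o)\}$ are tangent to $L$, and they project to analytic fields $\bar X$ on $Q$. These form the *layer algebra* $\mathfrak l$, which spans every tangent space of $Q$. Up to isomorphism, it does not depend on the choices made.

**Definition 4.1 (Fundamental cascade).** A layer is *fundamental* if $\dim\mathfrak l<\infty$. It is *primitive* if no invariant foliation lies strictly between $E$ and $D$. The system is a *fundamental cascade* if there is a flag of invariant foliations
$$\mathrm T\tilde{\mathcal M}=D^0\supsetneq D^1\supsetneq\dots\supsetneq D^k=0$$
whose successive layers are fundamental. The system is *primitive* if the layer $0\subset\mathrm T\tilde{\mathcal M}$ is primitive.

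By (O1), the layer $0\subset\mathrm T\tilde{\mathcal M}$ is fundamental exactly when the system is fundamental.

**Proposition 4.2.** *For a fundamental cascade, $N(T)$ is bounded independently of $T$.*

*Proof.* Consider one fundamental layer. Choose a set $P\subset Q$ of at most $\dim\mathfrak l$ points on which no nonzero element of $\mathfrak l$ vanishes. We claim that the 1-jets of $g\in\mathcal G$ on $P$ determine $g(E_x)$ for every $x\in L$.

It suffices to treat an element $s$ with the 1-jet of the identity on $P$. For $X\in\mathfrak g_L$, the field $s_*X-X$ vanishes on $P$. It is therefore tangent to $E$ near $Q$ in $L$, and on all of $L$ by analyticity. So the flows of $X$ and $s_*X$ act in the same way on the $E$-leaves in $L$. The nonempty set $\{x\in L:s(x)\in E_x\}$ is thus invariant under the flows of $\mathfrak g_L$. These flows are transitive on $L$, which proves the claim.

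Suppose that at $t_i$ the observer knows a leaf of $D^i$ containing a lift of $\xi(t_i)$. This is true for $i=0$. It records the 1-jets of the next transition map on a set $P$ for that leaf. On receiving $\xi(t_i)$, it chooses a lift in the leaf and obtains a leaf of $D^{i+1}$ containing a lift of $\xi(t_{i+1})$.

At $t_k$ it knows the state, and from then on it runs a copy of (1). The dimensions of these records do not depend on $T$. ∎

We next need families in $\mathcal G$ that preserve $L$. Let $\varpi$ be a local retraction onto the plaque of $L$ through $o$, and put $\chi_x=\theta_{\varpi(x)}\theta_x^{-1}$. For a smooth family $\psi_t$ with $\psi_0=\mathrm{id}$, the corrected family
$$\psi_t^\flat=\chi_{\psi_t(o)}\,\psi_t\tag{4}$$
preserves $L$ for small $t$. If $\psi_t$ has velocity $X$ at $0$, denote the velocity of (4) by $X^\flat$. The difference $X^\flat-X$ depends linearly on $X(o)$ alone, and it vanishes for $X\in\mathfrak g_L$.

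Call a tuple $\mathbf x=(x_1,\dots,x_k)\in Q^k$ *free* if evaluation $\mathfrak l\to\bigoplus_b\mathrm T_{x_b}Q$ is surjective. Freeness is an open condition, and it passes to subtuples.

In a primitive layer, Lemma 2.1 shows that the fields of $\mathfrak l$ vanishing at any given point form a maximal subalgebra. If the layer is not fundamental, Theorem 2.2 therefore applies at every point of $Q$.

**Lemma 4.3.** *Consider a primitive layer that is not fundamental.*

1. *Every infinite compact subset of $Q$ contains free $k$-tuples for every $k$.*
2. *If $\mathbf x$ is free, there is a smooth family $\kappa_{\mathbf w}\in\mathcal G$, for $\mathbf w$ near $\mathbf x$, with $\kappa_{\mathbf x}=\mathrm{id}$ and $\kappa_{\mathbf w}(E_{x_b})=E_{w_b}$. The neighbourhood size, time taken and derivative bounds are uniform on compact sets of free tuples.*
3. *Given a compact set of free $(n+1)$-tuples, there is $\varepsilon>0$ with the following property. For each of these tuples $\mathbf x$, no ball of radius $2\varepsilon$ in $\mathcal M$ meets the projections of all the leaves $E_{x_b}$.*

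*Proof.* (1) Let $\mathbf x$ be a free tuple, possibly empty. Use adapted coordinates at an accumulation point of the set. The fields of $\mathfrak l$ vanishing on $\mathbf x$ have finite codimension, so their leading terms include $\mathfrak p_j$ for all large $j$.

By (P3), with $\varphi$ a power of a coordinate, these leading terms span the tangent space at every nonzero point. Finitely many of them do so on the unit sphere. Rescaling by $\delta_r$ shows that the corresponding fields span on a punctured neighbourhood of the accumulation point. Any point of the set in that neighbourhood extends $\mathbf x$ to a free tuple.

(2) By (O1), choose $ke$ fields in $\mathfrak g_L\cap\operatorname{span}\{g_*f_i\}$ whose projections have independent values on $\mathbf x$. Compositions of conjugated flows give a smooth family with these velocities. Apply (4), and then the inverse function theorem to $t\mapsto(\pi\psi_t^\flat(x_b))_b$. The same family serves all nearby tuples, which gives uniformity.

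(3) Otherwise there are tuples converging to a free tuple $\mathbf x$, with points on their leaves whose projections converge to a common $\xi\in\mathcal M$. By (2), every $X\in\mathfrak g_L$ that vanishes at $\xi$ has $\bar X=0$ on $\mathbf x$. Evaluation on $\mathbf x$ then has rank at most $n$, whereas freeness requires rank $(n+1)e$. ∎

## 5 Growth of the Observer Order

### 5.1 Independent steering

Fix a primitive layer that is not fundamental. Take adapted coordinates on $Q$ with $o=0$, and let $u$ be the index of its model algebra.

Choose $X\in\mathfrak g_L$ whose projection has the 1-jet of the field $A$ in (P4). Apply (O2) to its flow for a small time $t>0$. This gives $g\in\mathcal G$ preserving $L$, for which $\bar g=\pi\circ g$ fixes $0$ and has derivative $\exp(tA)$. For $x$ near $0$ we have $g(E_x)=E_{\bar g(x)}$.

The local unstable manifold of $\bar g$ is analytic [5]. It is the image of a map $\sigma(x)=x+O(|x|^2)$ defined near $0$ in $U$, where $\sigma=\mathrm{id}$ if $U$ is the whole space. Fix a small closed disc $\Sigma$ about $0$ in this manifold, and $\lambda<1$, such that
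$$\bar g^{-1}\Sigma\subset\Sigma,\qquad|\bar g^{-i}(q)|\le C\lambda^i\quad(q\in\Sigma,\ i\ge0).\tag{5}$$
Let $\Lambda\ge1$ bound the derivatives of $g^{\pm1}$ on $\tilde{\mathcal M}$. Write $\mathbb B(q,\rho)$ for a closed coordinate ball in $Q$.

**Proposition 5.1.** *There is a constant $C$ with the following property. For every large integer $\ell$, there are $k\ge\ell^{u+1}/4$ pairs $(q_b,m_b)$, with $q_b\in\Sigma$ and integers $0\le m_b\le C\ell\log\ell$, and a continuous family*
$$\Psi_{\mathbf x}\in\mathcal G,\qquad\mathbf x\in\prod_{b=1}^k\mathbb B(q_b,\rho),\qquad\rho=\ell^{-C\ell},$$
*that takes time at most $C\ell\log\ell$ and satisfies*
$$\Psi_{\mathbf x}(g^{-m_b}E_{q_b})=g^{-m_b}E_{x_b}\qquad(b=1,\dots,k).$$

*Proof.* Call a quantity *moderate* if it is at most $\ell^{C\ell}$ with $C$ independent of $\ell$. The letter $K$ denotes moderate quantities.

*Step 1: about $\ell^u$ points at one scale.* Let $\Gamma=\{1,\dots,\ell\}^u\subset U$ and $m=e\ell^u$. Apply (P3) to the Lagrange polynomials of this grid, each multiplied by $x_1^\ell$. It follows that $\bigoplus_{\ell\le j\le C\ell}\mathfrak p_j$ takes arbitrary values on $\Gamma$.

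By (P1) and (P2), this space is spanned by brackets of at most $C\ell$ elements from a fixed finite set of homogeneous fields with integer coefficients. Choose $m$ such brackets $P_1,\dots,P_m$ with independent values on $\Gamma$. The determinant of their values is a nonzero integer.

By (O1), the fixed generators are leading terms of projections of fields in $\mathfrak g_L\cap\mathrm{Lie}(\operatorname{im}f)$. Forming the same brackets of those fields gives $X_a\in\mathfrak g_L$, where $\bar X_a$ has leading term $P_a$. Each $X_a$ is a linear combination of fields
$$\operatorname{ad}_{f_{i_1}}\cdots\operatorname{ad}_{f_{i_j}}f_{i_0},\qquad j\le C\ell,\tag{6}$$
with coefficients of total size at most $C^\ell$. Cauchy's estimates give moderate bounds for (6) on a fixed complex neighbourhood of $\mathcal M$. Since $\bar X_a$ vanishes at $0$ to ordinary order at least $\ell/2$,
$$|\bar X_a(x)|\le K|x|^{\ell/2}\qquad(x\in\Sigma).\tag{7}$$

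Consider
$$\Delta(r)=\det\big(\bar X_a(\sigma(\delta_r\gamma))\big)_{\gamma\in\Gamma,\ a\le m}.$$
This function is holomorphic and bounded by $K^m$ for $|r|\le c/\ell$. Its first nonzero Taylor coefficient has order at most $Cm\ell$ and equals the integer determinant above. Lemma 2.4 therefore gives a real $r$ in this disc with $|\Delta(r)|\ge K^{-m}$, after enlarging $K$. For small $c$, the points $\sigma(\delta_r\gamma)$ lie in $\Sigma$.

Lemma 2.5 selects a set $S$ of at least $\ell^u/2$ of these points on which evaluation has a moderate right inverse. We obtain $e|S|$ fields $Y_a$, combinations of the $X_a$ with moderate coefficients, whose projected values on $S$ form the identity matrix. They also satisfy (7).

*Step 2: $\ell$ scales.* Put $G=g^s$, where $s$ is chosen below. Form a matrix $B$ with blocks $B_{ij}$, $1\le i,j\le\ell$. The columns of $B_{ij}$ are the projected values on $S$ of the fields $(G^{i-j})_*Y_a$. Thus $B_{ii}=I$.

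For $i>j$ and $q\in S$, the point $G^{j-i}q$ lies on the $E$-leaf of $\bar g^{-s(i-j)}(q)$. By (2), (5) and (7), there is a moderate $K_1\ge1$, independent of $s$, with
$$\|B_{ij}\|\le K_1\Lambda^{s(j-i)}\quad(j>i),\qquad\|B_{ij}\|\le K_1(\Lambda\lambda^{\ell/2})^{s(i-j)}\quad(i>j).$$
For large $\ell$, choose $s=O(\log\ell)$ so that
$$64K_1^2(\Lambda^2\lambda^{\ell/2})^s\le1.$$
Multiplying each $B_{ij}$ by $(8K_1\Lambda^s)^{i-j}$ is a similarity transformation. It makes each off-diagonal block have norm at most $8^{-|i-j|}$, so the transformed matrix is within $2/7$ of the identity. Hence
$$|\det B|\ge2^{-e|S|\ell}.$$

The norm of $B$ is moderate because $s\ell=O(\ell\log\ell)$. A second use of Lemma 2.5 selects $k\ge\ell^{u+1}/4$ pairs $(q_b,i_b)\in S\times\{1,\dots,\ell\}$ whose rows have a moderate right inverse. Set $m_b=si_b$, and define
$$\Theta_j:\mathfrak g\to\mathbb R^{ek},\qquad\Theta_jX=\Big(\mathrm D\pi\big[\big((G^{i_b-j})_*X^\flat\big)(q_b)\big]\Big)_{b\le k}.$$
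Each $\Theta_j$ is a finite combination of point evaluations, with moderate total coefficient size. We have shown that, for every unit covector $\alpha$ on $\mathbb R^{ek}$,
$$|\alpha(\Theta_jX)|\ge1/K\quad\text{for some $j$ and some field $X$ of the form (6).}\tag{8}$$

*Step 3: replacing brackets by short inputs.* Put $\tau=\ell^{-n-1}$. Let $\mathcal W$ be the set of fields $w_*f_i$, where $w$ takes time at most $\tau$.

Take $\alpha$, $j$ and $X=\operatorname{ad}_{f_{i_1}}\cdots\operatorname{ad}_{f_{i_\nu}}f_{i_0}$ as in (8), and let $\eta=\sup_{W\in\mathcal W}|\alpha(\Theta_jW)|$. We claim that $1/\eta$ is moderate. This is immediate if $\nu=0$. Otherwise write $\mathfrak F$ for flows, and set
$$F(t_1,\dots,t_\nu)=\alpha\Big(\Theta_j\big((\mathfrak F_{f_{i_1}}^{t_1})^*\cdots(\mathfrak F_{f_{i_\nu}}^{t_\nu})^*f_{i_0}\big)\Big).$$
Complex flows of small total duration stay in a fixed complex neighbourhood of $\mathcal M$. So $F$ is holomorphic, with a moderate bound, for $\sum_a|t_a|\le c$. The coefficient of $t_1\cdots t_\nu$ in $F$ is $\alpha(\Theta_jX)$.

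For $\omega\in\{\pm1\}^\nu$, the function $F(z\omega)$ is bounded by $\eta$ for real $|z|\le\tau/\nu$. By Lemma 2.4, its coefficient $H(\omega)$ of $z^\nu$ satisfies
$$|H(\omega)|\le(K\eta)^{1/2}(3\nu/\tau)^\nu.$$
The average of $\omega_1\cdots\omega_\nu H(\omega)$ over all $\omega$ is $\alpha(\Theta_jX)$. Since $\nu\le C\ell$, inequality (8) proves the claim.

Thus every unit covector has absolute value at least $1/K$ on some vector $\Theta_jW$. Among these vectors, choose $ek$ whose determinant is at least half the supremum in absolute value. By Cramer's rule, every other vector is a combination of them with coefficients of size at most 2. The chosen vectors therefore form a matrix with moderate inverse.

*Step 4: integration.* Assign one real parameter $t_a$ to each chosen pair $(j,W)$. For $W=w_*f_i$, the map $w\,\mathfrak F_{f_i}^{t_a}w^{-1}$ has velocity $W$. It takes time at most $3\tau$ if its middle segment uses amplitude $t_a/\tau$, with $|t_a|\le\tau$.

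Compose the maps belonging to $j$, and apply (4) to obtain a family $\kappa_t^j$. Define
$$\Psi_t=(G^{-\ell}\kappa_t^\ell G^\ell)\cdots(G^{-1}\kappa_t^1G)=G^{-\ell}\kappa_t^\ell G\,\kappa_t^{\ell-1}G\cdots\kappa_t^1G.$$
This family preserves $L$, and it takes time $O(s\ell+ek\tau)=O(\ell\log\ell)$.

The map
$$t\longmapsto\big(\pi(G^{i_b}\Psi_tG^{-i_b}q_b)\big)_{b\le k}$$
sends $0$ to $(q_b)_b$, and its derivative there is the matrix chosen in Step 3. By Gronwall's inequality, it is defined on a ball of radius $1/K$ and has moderate first and second derivatives there. The quantitative inverse function theorem gives a continuous right inverse on $\prod_b\mathbb B(q_b,\rho)$, with $1/\rho$ moderate. Reparametrising $\Psi_t$ by this inverse proves the proposition. ∎

### 5.2 Lower and upper bounds

The uncertainty created by Proposition 5.1 is very small. The next proof enlarges it to a fixed size in every period and then uses it again.

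**Theorem 5.2.** *Suppose that (1) has a primitive layer that is not fundamental, with a model algebra of index $u$. Then there are $\varepsilon,c>0$ such that, for all large $T$,*
$$N_\varepsilon(T)\ge c\,(T/\log T)^{u+1}.$$

*Proof.* By Lemma 4.3(1), fix a free tuple $(z_0,\dots,z_n)$ in $\Sigma$. Apply Lemma 4.3(3) to a compact neighbourhood of this tuple to obtain $\varepsilon$.

Let $\ell$ be large, and consider an observer of order $N<\ell^{u+1}/4$. Keep $N+1$ of the pairs in Proposition 5.1, fixing the other parameters at their centres. We show that the observer fails whenever $T\ge C_0\ell\log\ell$, for a constant $C_0$ independent of $\ell$ and the observer.

Say that a set of indistinguishable histories *covers* $V\subset Q$ if, for each $x\in V$, one of them has its present state on $E_x$. We use two operations, each applied to all the histories at once.

- *Recentring.* Suppose that a small ball $\mathbb B(q,\rho')$ is covered, with $q\in\Sigma$. Apply $\kappa_q^{-1}$, where $\kappa$ is the family of Lemma 4.3(2) for the single point $0$. Then $\mathbb B(0,c\rho')$ is covered.
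- *Expanding.* Suppose that $\mathbb B(0,\rho')$ is covered, with $1/\rho'$ moderate. By (5), there is $i=O(\ell\log\ell)$ with $\bar g^{-i}\Sigma\subset\mathbb B(0,\rho'/2)$. After applying $g^i$, the neighbourhood of $\Sigma$ of radius $C^{-i}\rho'/2$ is covered. This radius again has moderate reciprocal.

We maintain the following property at each $t_j$. There are indistinguishable histories and an index $b$ such that, once $g^{m_b}$ is applied, the histories cover $\mathbb B(q_b,\rho)$. This holds at $t_0$, because the initial state is arbitrary.

In the next period, apply $g^{m_b}$, recentre and expand. The histories now cover small balls around $z_0,\dots,z_n$, and they share one estimate. By the choice of $\varepsilon$, all the leaves through one of these balls project to distance at least $2\varepsilon$ from that estimate. Keep only histories on those leaves. Each retained history has error at least $2\varepsilon$ at this moment.

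Recentre that ball and expand again, so that $\Sigma$ is covered. Since $g^{-m_b}E_{q_b}$ passes through $\Sigma$, we may select for each $b$ one history whose state is on this leaf.

Now apply $\Psi_{\mathbf x}$, and use zero input for the rest of the period. All these operations fit into the period if $C_0$ is large enough. The record is a continuous function of $\mathbf x$, and it is the same function for all the selected histories.

By Lemma 2.3(2), one of its fibres projects onto $\mathbb B(q_b,\rho)$ for some $b$. Keep the $b$-th history, with its continuations by all $\mathbf x$ in this fibre. These continuations have the same record and the same measurement $\xi(t_j)$. They are therefore indistinguishable at $t_{j+1}$. By Proposition 5.1, they cover $\mathbb B(q_b,\rho)$ once $g^{m_b}$ is applied. This restores the property.

Each stage fixes the history up to the application of $\Psi_{\mathbf x}$, and later stages extend it. We obtain one initial state and one admissible input for which the error is at least $2\varepsilon$ at some time in every period. Taking $\ell$ proportional to $T/\log T$ proves the theorem. ∎

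**Proposition 5.3.** *Every system (1) satisfies $N(T)\le CT^{n+1}$ for $T\ge1$.*

*Proof.* Choose finitely many small analytic charts whose real unit cubes cover $\mathcal M$. For some $\tau>0$, the transition map of any admissible input of duration at most $\tau$ extends holomorphically in each chart, from the polydisc of radius 2 into that of radius 3. By the Schwarz lemma, two such maps with the same $m$-jets at the chart centres differ by at most $C2^{-m}$ on $\mathcal M$.

Divide the period into $\lceil T/\tau\rceil$ pieces, and record these jets for each piece. Record also the 1-jet of the full transition map at $\hat\xi(t_j)$. The record has dimension $O(Tm^n)$.

On receiving $\xi(t_j)$, choose any admissible input with the same record, and apply its transition map to $\xi(t_j)$. Use the result as $\hat\xi(t_{j+1})$. Between samples, propagate the estimate by (1).

First and second derivatives of transition maps are at most $\exp(CT)$. The errors $\eta_j$ at the sampling times therefore satisfy
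$$\eta_{j+1}\le\exp(CT)\min\{2^{-m},\eta_j^2\}.$$
Choose $m=O(T)$ with $\exp(2CT)\,2^{-m}\le1/2$. Then $\eta_{j+1}\le\eta_j/2$ for $j\ge1$, so the observer converges. ∎

These bounds combine to give the main result.

**Theorem 5.4 (Growth gap).** *Let (1) be a controllable, driftless, analytic system on a compact connected $n$-manifold, with admissible inputs and measurements (3).*

1. *If the system is a fundamental cascade, then $N(T)$ is bounded.*
2. *Otherwise there are $\varepsilon,c,C>0$ such that, for all large $T$,*
$$c\,(T/\log T)^2\le N_\varepsilon(T)\le N(T)\le CT^{n+1}.$$
3. *Suppose that every 3-jet of a vector field at some point is realised by $\mathrm{Lie}(\operatorname{im}f)$. Then there are $\varepsilon,c,C>0$ such that, for all large $T$,*
$$c\,(T/\log T)^{n+1}\le N_\varepsilon(T)\le N(T)\le CT^{n+1}.$$

*Proof.* Part (1) is Proposition 4.2, and the upper bounds are Proposition 5.3.

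If the system is not a fundamental cascade, a maximal flag of invariant foliations contains a primitive layer that is not fundamental. Its index is at least 1, so Theorem 5.2 gives (2).

In (3), every linear map is the linearisation of a field vanishing at the given point. No nonzero proper tangent subspace is invariant, so the system is primitive. Polynomial fields of ordinary degree at most 3 generate all polynomial fields. The algebra is therefore infinite-dimensional, and we may take the model algebra of all real polynomial fields. Its index is $n$, and Theorem 5.2 applies. ∎

Section 7.2 gives systems satisfying (3) for every $n\ge1$. Neither exponent in (2) can therefore be improved in general.

**Remark 5.5.** The absence of a minimum dwell time matters for these exponents. If inputs are held constant on a fixed time grid, recording their values gives an observer of order $O(T)$.

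## 6 Sampled Outputs without Delay

We now fix $T>0$, however small, and take the measurements
$$y_j=h(\xi(t_j)),$$
where $h:\mathcal M\to\mathcal N$ is a smooth map into a Riemannian manifold. Inputs are bounded and piecewise constant, but their bound is not prescribed. Let $\Phi_{j,i}$ denote the transition map from $t_j$ to $t_{j+i}$.

An input is *uniformly observable* if there are $J$ and $c>0$, depending on the input, such that
$$\max_{1\le i\le J}\operatorname{dist}\big(h(\Phi_{j,i}\xi),h(\Phi_{j,i}\xi')\big)\ge c\operatorname{dist}(\xi,\xi')\tag{9}$$
for all $j$, $\xi$ and $\xi'$. Call an observer *universal* if it converges from every initial state for every uniformly observable input.

**Theorem 6.1.** *Let (1) be controllable, driftless and analytic on a compact connected manifold, and suppose that a uniformly observable input exists. If there is a universal observer of finite order, then every primitive layer of rank greater than $\dim\mathcal N$ is fundamental.*

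*In particular, if the system is primitive and $\dim\mathcal N<n$, then a universal observer of finite order exists if and only if the system admits a synchronous lift.*

*Proof.* Suppose that a primitive layer of rank $e>\dim\mathcal N$ is not fundamental. Fix an observer of order $N$, and put $k=N+1$. We construct a uniformly observable input on which it fails.

By (9), there are $g_1,\dots,g_J\in\mathcal G$ for which $(h\circ g_i)_i$ embeds $\mathcal M$. Choose a $C^1$ neighbourhood $\mathcal V$ of the identity so small that all the maps
$$(h\circ g_i\circ\kappa^i\circ\dots\circ\kappa^1)_{i\le J},\qquad\kappa^1,\dots,\kappa^J\in\mathcal V,\tag{10}$$
are embeddings with a common lower Lipschitz bound.

The free $(k+n)$-tuples in $Q$ form a relatively compact semianalytic set, which has finitely many components [3]. Let $\mathcal R$ contain one tuple from each component. By Lemma 4.3(2), the leaves of any free $(k+n)$-tuple can be moved to those of a tuple in $\mathcal R$. The time needed is bounded on compact sets of free tuples.

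Let $\mathcal T_0$ be the finite set of $k$-subtuples of members of $\mathcal R$. We define compact sets $\mathcal T_1,\dots,\mathcal T_J$ of free tuples recursively. Given $\mathcal T_{i-1}$, Lemma 4.3(2) provides families $\kappa_{\mathbf w}\in\mathcal V$ that move each of its tuples over a product of cubes. The cubes have a common side $\rho_i>0$ and lie in a fixed compact subset of $Q$.

Consider the compact subsets of that compact set whose projection to some axis contains an interval of length $\rho_i$. They form a compact family in the Hausdorff metric. By Lemma 4.3(1) and openness of freeness, there is a compact set $\mathcal T_i$ of free tuples such that every member of the family contains a tuple from $\mathcal T_i$. We use $k$-tuples for $i<J$ and $(k+n)$-tuples for $i=J$.

The input is built in blocks of $J$ periods. Each block begins with a common input after which indistinguishable histories cover a tuple in $\mathcal R$. For the first block, no input is needed.

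By Lemma 4.3(3), there is a fixed $\varepsilon>0$ such that at most $n$ of the corresponding leaves project to within $\varepsilon$ of the common estimate. Keep one history on each of $k$ other leaves. These histories cover a tuple in $\mathcal T_0$.

In the $i$-th period, once a tuple in $\mathcal T_{i-1}$ is covered, apply its family $\kappa_{\mathbf w}$ and then $g_i$. The record is a continuous function $r(\mathbf w)$. The measurement from the $b$-th history is a continuous function $y_b(\mathbf w)\in\mathcal N$.

By Lemma 2.3(1), some fibre of some $(r,y_b)$ projects onto a coordinate interval of the $b$-th cube. Keep the continuations of the $b$-th history in that fibre. They are indistinguishable. Begin the next period with $g_i^{-1}$, after which they cover a tuple in $\mathcal T_i$. When $i=J$, move this tuple to one in $\mathcal R$ to begin the next block.

The operations in each period take uniformly bounded time with admissible inputs. Since (1) is driftless, one fixed rescaling of amplitude fits them into periods of length $T$. As in Theorem 5.2, the choices determine a single infinite history. Its input is bounded, and its error is at least $\varepsilon$ in every block.

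Every window of $2J$ periods contains a whole block. The outputs in that block have the form (10), preceded by a uniformly bi-Lipschitz transition map. Hence the input satisfies (9), and the observer is not universal. This proves the first assertion and necessity in the second.

Conversely, suppose that the system is fundamental. Record the increment of its fundamental lift in each period. The transcript then determines every transition map between sampling times. Choose an initial state consistent with all the outputs so far, and propagate it to the present. For an input satisfying (9), this estimate is exact from $t_J$ onwards. ∎

## 7 Examples

The three examples illustrate bounded order, the optimal growth exponents, and the obstruction without delay.

### 7.1 A tractor with trailers

The headings of a tractor and $k$ trailers, with links of unit length, evolve on a torus according to
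$$\dot\vartheta_0=v_1,\qquad\dot\vartheta_i=v_2\sin(\vartheta_{i-1}-\vartheta_i)\prod_{j=1}^{i-1}\cos(\vartheta_{j-1}-\vartheta_j).$$
Fixing the first few angles defines a flag of invariant foliations. The $i$-th component of every bracket is a combination of $1$, $\sin\vartheta_i$ and $\cos\vartheta_i$, with coefficients depending only on the earlier angles. Each layer algebra thus has dimension at most 3. The system is a fundamental cascade, and $N(T)$ is bounded.

### 7.2 A second harmonic

On the circle, consider
$$\dot\vartheta=v_1+v_2(\sin\vartheta+a\sin2\vartheta).$$
For $a=0$, the accessibility algebra is $\mathfrak{sl}(2,\mathbb R)$, and order 3 suffices for every delay. For $a\ne0$, brackets with $\partial_\vartheta$ separate the two harmonics, and all 3-jets are realised. Theorem 5.4 gives
$$c\,(T/\log T)^2\le N(T)\le CT^2$$
for large $T$, with constants depending on $a$.

On the $n$-torus, take the input fields $\partial_i$, $\sin(x_j)\partial_i$ and $\sin(2x_j)\partial_i$, for all $i$ and $j$. The leading terms of their algebra at $0$ include $x_j^m\partial_i$ for $0\le m\le3$. Brackets with the linear fields then give all homogeneous fields of these degrees. Hence all 3-jets are realised, and $N(T)=T^{n+1+o(1)}$.

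### 7.3 Shears with one measured angle

On the 2-torus, consider
$$\dot x=v_1+v_3\sin y,\qquad\dot y=v_2+v_4\sin x,\qquad h(x,y)=x.$$
The linearisations $y\partial_x$ and $x\partial_y$ at the origin have no common invariant line, so the system is primitive. The $y$-component of $\operatorname{ad}_{f_3}^jf_4$ is $(\sin y)^j\,\partial_x^j\sin x$. These functions are linearly independent, so the system is not fundamental.

A periodic input whose transition map returns to the identity can produce the successive outputs $x$, $x+\sin y$ and $x+\cos y$. These outputs embed the torus, so the input is uniformly observable. By Theorem 6.1, at any fixed sampling period, no observer of finite order converges for all uniformly observable inputs.

## 8 Conclusion

For controllable driftless analytic systems on compact manifolds, synchronous structure governs the order needed for global observation from delayed samples. Fundamental cascades need only bounded order. Every other system needs nearly quadratic growth in the delay, even for a fixed small tolerance. Systems that realise all 3-jets need order $T^{n+1+o(1)}$. Without delay, and whenever a uniformly observable input exists, a universal observer requires every primitive layer of rank greater than the output dimension to be fundamental.

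The upper bounds count states in a noise-free setting, and we make no claim about the regularity or computational cost of their updates. The exact exponent for general layers and the logarithmic factors remain open. Systems with drift, including inertial navigation, require further work because the lower bounds use the reversal of inputs.

## References

[1] T. Ahmed-Ali, E. Cherrier and F. Lamnabhi-Lagarrigue. Cascade high gain predictors for a class of nonlinear systems. *IEEE Trans. Automat. Control* 57, 2012.

[2] A. Barrau and S. Bonnabel. A mathematical framework for IMU error propagation with applications to preintegration. *Proc. IEEE ICRA*, 2020. arXiv:2003.03908.

[3] E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

[4] E. Bombieri and J. Pila. The number of integral points on arcs and ovals. *Duke Math. J.* 59, 1989.

[5] X. Cabré, E. Fontich and R. de la Llave. The parameterization method for invariant manifolds I. *Indiana Univ. Math. J.* 52, 2003.

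[6] É. Cartan. Les groupes de transformations continus, infinis, simples. *Ann. Sci. École Norm. Sup.* 26, 1909.

[7] R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.

[8] D. Gale. The game of Hex and the Brouwer fixed-point theorem. *Amer. Math. Monthly* 86, 1979.

[9] A. Germani, C. Manes and P. Pepe. A new approach to state observation of nonlinear systems with delayed output. *IEEE Trans. Automat. Control* 47, 2002.

[10] V. Guillemin. A Jordan–Hölder decomposition for a certain class of infinite dimensional Lie algebras. *J. Differential Geom.* 2, 1968.

[11] V. Guillemin and S. Sternberg. An algebraic model of transitive differential geometry. *Bull. Amer. Math. Soc.* 70, 1964.

[12] M. Hazewinkel and S. Marcus. On Lie algebras and finite dimensional filtering. *Stochastics* 7, 1982.

[13] I. Karafyllis and C. Kravaris. From continuous-time design to sampled-data design of observers. *IEEE Trans. Automat. Control* 54, 2009.

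[14] A. Khosravian, J. Trumpf, R. Mahony and T. Hamel. State estimation for invariant systems on Lie groups with delayed output measurements. *Automatica* 68, 2016.

[15] A. Krener. A decomposition theory for differentiable systems. *SIAM J. Control Optim.* 15, 1977.

[16] C. Lageman, J. Trumpf and R. Mahony. Gradient-like observers for invariant dynamics on a Lie group. *IEEE Trans. Automat. Control* 55, 2010.

[17] D. Liberzon and S. Mitra. Entropy and minimal bit rates for state estimation and model detection. *IEEE Trans. Automat. Control* 63, 2018.

[18] T. Morimoto and N. Tanaka. The classification of the real primitive infinite Lie algebras. *J. Math. Kyoto Univ.* 10, 1970.

[19] T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *J. Math. Soc. Japan* 18, 1966.

[20] P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* 71, 1965.

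[21] S. Shnider. The classification of real primitive infinite Lie algebras. *J. Differential Geom.* 4, 1970.

[22] H. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.* 180, 1973.

[23] P. van Goor and R. Mahony. Synchronous models and fundamental systems in observer design. arXiv:2505.19517, 2025.
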